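# Random and learned features in Bayesian linear networks on acyclic graphs: a sharp factor of two and Braess's paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on deep Bayesian linear networks whose layers form a chain suggest that learned features beat interpolating random features, and that the error of a trained network is monotone in each width. We determine how far these conclusions extend when the layers are wired along an arbitrary directed acyclic graph, with concatenating skip connections. We study the error of a zero-temperature posterior sample, for scalar outputs and isotropic Gaussian data, in the proportional limit with fewer examples than input dimensions. We prove an exact learning curve for random features and a variational formula for learned features. They agree to first order in inverse width on every graph, but a single skip connection can make learned features worse. When both models interpolate, the test error of the trained network is less than twice that of the random feature model, and the constant two is optimal. When the prior variance exceeds the target scale, both curves are determined by a traffic equilibrium in which widths act as road capacities. In that regime, the graphs of layers on which the trained error is always nondecreasing in each width are exactly the series-parallel graphs. Finally, in an explicit window of widths and errors, we characterize all width-wise learning curves that trained networks can approximate. These include curves with arbitrarily many descents.

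## I. Introduction

A direct way to measure the value of feature learning is to compare a fully trained neural network (NN) with the random feature (RF) model obtained by freezing its hidden weights. Deep linear models allow this comparison to be made exactly, even when the widths are comparable to the number of examples [1–3].

Zavatone-Veth, Tong, and Pehlevan [1] carried it out with the replica method for a chain of fully connected layers. They reached three conclusions. First, the RF and NN errors agree to first order in inverse width. Second, the NN has the smaller error when both models interpolate, which they showed for one hidden layer and, at greater depth, to second order in inverse width. Third, the NN error is monotone in width, in the direction predicted by first-order perturbation theory, so that trained networks show no model-wise double descent.

Later work has added rigor, multiple outputs, and correlated weights to the theory of chains [3–8], and has treated parallel branches [9, 10]. In these architectures the random matrices combine by products or by sums. Overlapping skip connections admit no such decomposition, and it has been unclear which of the three conclusions are properties of feature learning and which are properties of the chain.

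Here we solve the problem of Ref. [1] on every directed acyclic graph, without replicas. The first conclusion holds on every graph. The second holds for every chain but fails once a skip connection is added, and we find the exact extent of the failure: among interpolating models, learning the features can nearly double the test error of a posterior sample, and can do no worse.

We study the third conclusion when the prior variance exceeds the target scale. There it holds for all parameter values exactly on series-parallel graphs. On other graphs it fails through Braess's paradox, in which widening a road slows traffic. Within an explicit window, the only remaining constraint on the width-wise learning curve is a Lipschitz bound. All proofs are given in the appendices.

## II. Problem setting

### A. Architectures and parameter priors

Let $\mathcal G$ be a finite directed acyclic multigraph with an input node and an output node. Unless other endpoints are given, a *path* is a directed path from input to output. We assume that every node and edge lies on a path. Each edge $e$ has a gain $g_e>0$ and is either a *layer* of width $n_e$ or a *skip*. There are $\ell\ge1$ layers.

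We attach a feature matrix with $d$ rows to each node and edge. At the input, $\mathbf F_{\rm in}=\mathbf I_d$. For an edge $e$ leaving the node $u$,

$$
\mathbf F_e=\sqrt{g_e/n_e}\,\mathbf F_u\mathbf U_e\quad\text{(layer)},\qquad \mathbf F_e=\sqrt{g_e}\,\mathbf F_u\quad\text{(skip)},
$$

where $\mathbf U_e$ has $n_e$ columns. At every other node, the matrices of the incoming edges are concatenated. The predictor is $\mathbf w^\top\mathbf x/\sqrt d$ with $\mathbf w=\mathbf F_{\rm out}\mathbf v$. Under the prior, all entries of the $\mathbf U_e$ and of $\mathbf v$ are independent standard Gaussians.

- **(RF)** Only $\mathbf v$ is trained. The $\mathbf U_e$ are drawn from the prior and frozen.
- **(NN)** All weights are trained.

A *chain* is a graph consisting of a single path of layers. This is the model of Ref. [1].

Given positive numbers $t_e$ on the layers, with $t_e=1$ on skips, define

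$$
s(t)=\sum_{\pi}\prod_{e\in\pi}g_et_e,\qquad \mu_\pi(t)=\frac{\prod_{e\in\pi}g_et_e}{s(t)},\qquad \mu_e(t)=\sum_{\pi\ni e}\mu_\pi(t),\tag{1}
$$

where $\pi$ ranges over paths. Thus $\mu(t)$ is a probability distribution on paths, and $\mu_e$ is the probability of using $e$. The prior variance is $\sigma^2=\mathbb E\|\mathbf w\|^2/d=s(\mathbf 1)$, which does not depend on the widths.

### B. Data and the zero-temperature posterior

The data are $p$ independent pairs with $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $y_i=\mathbf w_*^\top\mathbf x_i/\sqrt d+\eta\xi_i$. Here $\|\mathbf w_*\|^2=d$, and the $\xi_i$ are independent standard Gaussians. We collect them in $\mathbf X\in\mathbb R^{p\times d}$ and $\mathbf y$.

We use a Gaussian likelihood and send its variance to zero at fixed system size, as in Appendices C and D of Ref. [1]. The posterior $\langle\cdot\rangle$ is then the prior conditioned on interpolating the data. If an RF model cannot interpolate, the posterior of $\mathbf w$ is concentrated on its least-squares fit.

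### C. Generalization error in the proportional limit

We fix the graph and the gains, and let $d\to\infty$ with

$$
p/d\to\alpha\in(0,1),\qquad n_e/d\to\gamma_e\in(0,\infty).
$$

**These assumptions, including $\alpha<1$, hold throughout.** Skips are assigned $\gamma_e=\infty$ and are omitted from sums over $e$ that involve $\gamma_e$. A *cut* is a set of edges meeting every path. We write $\gamma_{\rm c}\in(0,\infty]$ for the smallest total width of a cut.

Following Ref. [1], we study the error of a posterior sample,

$$
\epsilon=\lim_{d\to\infty}\frac1d\,\mathbb E\big\langle\|\mathbf w-\mathbf w_*\|^2\big\rangle ,
$$

where $\mathbb E$ averages over the data and any frozen weights. The *test error* on a fresh noisy example is $\epsilon+\eta^2$. We express $\epsilon$ through an *excess error* $V$:

$$
\epsilon=\epsilon_0+(1-\alpha)V,\qquad \epsilon_0=1-\alpha+\frac{\alpha\eta^2}{1-\alpha},\qquad \tau=1+\frac{\eta^2}{1-\alpha}.\tag{2}
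$$

Here $\epsilon_0$ is the error of the minimum-norm interpolator, and $\tau$ is the *target scale*. The rescaled prior variance of Ref. [1] is $\tilde\sigma^2=\sigma^2/\tau$.

## III. Learning curves for the RF model

### A. A traffic equilibrium

For each $a\in[0,\gamma_{\rm c})$, the equations

$$
t_e=1-\frac{a\,\mu_e(t)}{\gamma_e}\tag{3}
$$

have a unique positive solution $t(a)$ (Appendix A). We define

$$
S(a)=s(t(a)),\qquad R(a)=-\frac{d}{da}\log S(a)>0.\tag{4}
$$

Equation (3) describes a logit traffic equilibrium [11]. A demand $a$ travels from input to output. An edge carrying flow $f$ has delay $-\log g_e-\log(1-f/\gamma_e)$, and a path is chosen with probability proportional to $e^{-\text{total delay}}$. The width $\gamma_e$ is the capacity at which the delay diverges.

### B. Learning curve and double descent

**Theorem 1.** *If $\alpha<\gamma_{\rm c}$, then*

$$
V_{\rm RF}=S(\alpha)+\alpha\tau R(\alpha).\tag{5}
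$$

*The first term is the posterior variance, and the second is the excess error of the posterior mean. If $\gamma_{\rm c}<\alpha$, the model cannot interpolate, and*

$$
\epsilon_{\rm RF}=\frac{\alpha(1-\gamma_{\rm c})+\gamma_{\rm c}\eta^2}{\alpha-\gamma_{\rm c}}.
$$

The proof is in Appendix B. For a chain, $\mu_e=1$, so $S(a)=\sigma^2\prod_e(1-a/\gamma_e)$ and $R(a)=\sum_e(\gamma_e-a)^{-1}$. This recovers the formula of Ref. [1].

In Appendix A we also prove two lower bounds:

$$
R(a)\ge\frac1{\ell(\gamma_{\rm c}-a)},\qquad R(a)\ge\sum_j\frac1{\gamma(\mathcal C_j)-a}.\tag{6}
$$

In the second, the $\mathcal C_j$ are any disjoint sets of layers, each met exactly once by every path, and $\gamma(\mathcal C_j)$ are their total widths.

The first bound shows that, when $\gamma_{\rm c}<1$, the error diverges on both sides of $\alpha=\gamma_{\rm c}$. The minimum cut therefore takes the place of the narrowest layer. The second shows that the RF posterior mean never beats that of a chain with widths $\gamma(\mathcal C_j)$.

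## IV. Learning curves for the NN model

### A. Learning curve

Let $I(t)=t-1-\log t$, and define

$$
J(t)=\sum_e\gamma_eI(t_e)+\alpha\log s(t)+\frac{\alpha\tau}{s(t)}.\tag{7}
$$

**Theorem 2.** *If $\sigma^2\ge\tau$, then*

$$
V_{\rm NN}=S(a_*)=\frac{\alpha\tau}{\alpha-a_*},\tag{8}
$$

*where $a_*$ is the unique solution of the second equality in $[0,\min\{\alpha,\gamma_{\rm c}\})$. For any $\sigma^2$, every limit point of the excess error lies in the convex hull of the values of $s$ at the minimizers of $J$, and these values lie between $\sigma^2$ and $\tau$. For all but countably many $\tau$ there is only one such value, and it equals $V_{\rm NN}$.*

The proof is in Appendix C. At an exceptional value of $\tau$, statements about $V_{\rm NN}$ below apply to every limit point.

When $\sigma^2\ge\tau$, the two models are governed by the same function $S$. The RF model is evaluated at the full demand $\alpha$. The NN selects a smaller demand $a_*$, which stays below the minimum cut.

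### B. Large-width behavior

In this subsection let $\mu=\mu(\mathbf 1)$, and define

$$
R_0=\sum_e\frac{\mu_e^2}{\gamma_e},\qquad R_1=\sum_e\frac{\mu_e^3}{\gamma_e^2}-3\operatorname{Var}_{\pi\sim\mu}\Big(\sum_{e\in\pi}\frac{\mu_e}{\gamma_e}\Big).
$$

**Proposition 3.** *Let all widths be fixed multiples of $\gamma\to\infty$. For any $\sigma^2$, both models satisfy*

$$
V=\sigma^2+\alpha(\tau-\sigma^2)R_0+O(\gamma^{-2}),\tag{9}
$$

*and*

$$
V_{\rm RF}-V_{\rm NN}=\frac{\alpha^2\tau^2}{2\sigma^2}\,(R_0^2+R_1)+O(\gamma^{-3}).\tag{10}
$$

The proof is in Appendix D. For a chain of equal widths, $R_0^2+R_1=\ell(\ell+1)/\gamma^2$, which gives the positive gap found in Ref. [1].

On other graphs the variance term can reverse the sign. Take one layer in parallel with one skip, and let the layer carry a fraction $\mu_1$ of the prior variance. Then

$$
R_0^2+R_1=\frac{2\mu_1^3(2\mu_1-1)}{\gamma^2}.
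$$

At large width, random features therefore win whenever the skip carries more than half of the prior variance.

### C. The largest possible generalization gap

The advantage of learned features is unbounded, since $\epsilon_{\rm RF}$ diverges at the minimum cut. Their disadvantage obeys a bound that is independent of the architecture.

**Theorem 4.** *Let $\alpha<\gamma_{\rm c}$, so that both models interpolate.*

*(a) For a chain of any depth, widths, and prior variance, $\epsilon_{\rm NN}<\epsilon_{\rm RF}$.*

*(b) For every graph and all gains and widths, $V_{\rm NN}<V_{\rm RF}+\tau$. Consequently,*

$$
\epsilon_{\rm NN}+\eta^2<2\,(\epsilon_{\rm RF}+\eta^2).\tag{11}
$$

*(c) For every $\alpha$ and $\eta$, the constant $\tau$ in (b) is optimal, even for one layer and one skip with the matched prior $\sigma^2=\tau$. For $\eta=0$ and every $\alpha$, the factor two in (11) is optimal.*

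The proof is in Appendix D. The extremal example puts most of the prior variance in a very narrow layer. If that layer is frozen, the data determine its few readout weights, and almost no posterior variance remains. If it is trained, its input weights remain free in all $d-p$ unobserved directions.

This reversal concerns posterior samples. The NN posterior mean is the minimum-norm interpolator, which beats the RF posterior mean when $\alpha<\gamma_{\rm c}$.

### D. Dependence on width

Suppose that $\sigma^2>\tau$. The first-order term in (9) then predicts that widening any layer increases the error. We now identify the graphs on which this prediction is always right.

A graph is *series-parallel* if it can be built from single edges by two operations: joining the output of one graph to the input of another, and identifying the inputs and the outputs of two graphs.

**Theorem 5.** *Fix $\alpha$ and $\eta$.*

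*(a) If $\mathcal G$ is series-parallel and $\sigma^2>\tau$, then $\epsilon_{\rm NN}$ is nondecreasing in each width.*

*(b) If $\mathcal G$ is not series-parallel and all its edges are layers, there are gains and widths with $\sigma^2>\tau$ for which widening one layer strictly decreases $\epsilon_{\rm NN}$.*

The effect already occurs at moderate parameter values. Take three consecutive layers of widths $\gamma,b,\gamma$. Add a skip from the input to the third layer and a skip from the first layer to the readout, and give the three paths equal prior variance. If $\gamma<\alpha$ and $\sigma^2/\tau>3\alpha/(\alpha-\gamma)$, then $\epsilon_{\rm NN}$ is strictly decreasing in $b$ for all $b>0$ (Appendix E).

This is Braess's paradox [12]. Widening the middle layer attracts flow to the one path that congests both outer layers. The delay $-\log S$ rises, and so the posterior variance falls.

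Larger graphs produce much more varied curves. To describe them, vary the width of one layer $e$ with everything else fixed, and set

$$
q(\gamma_e)=\frac{\alpha\tau}{V_{\rm NN}}.
$$

**Theorem 6.** *Fix $\alpha$ and $\eta$. For every architecture with $\sigma^2>\tau$,*

$$
|q'(\gamma_e)|\le\max\Big\{1,\frac{q}{\alpha-q}\Big\}.\tag{12}
$$

*A function $\hat q:(0,\alpha/2]\to[0,\alpha/2]$ is a uniform limit of such curves $q$ if and only if it is $1$-Lipschitz.*

The proofs of Theorems 5 and 6 are in Appendix E. The window in Theorem 6 is $\gamma_e\le\alpha/2$ and $V_{\rm NN}\ge2\tau$. Choosing an oscillating $\hat q$ gives a fully trained linear network with any prescribed number of model-wise descents, even without label noise. The construction uses large graphs and widely separated gains.

## V. Discussion and conclusions

### A. Summary of results

In the setting of Section II, the three conclusions of Ref. [1] extend as follows.

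- The first-order agreement between RF and NN errors holds on every acyclic graph.
- Among interpolating models, learned features win on every chain. On general graphs they can lose, by a factor in test error whose supremum is exactly two.
- For $\sigma^2>\tau$, the predicted monotonicity in each width characterizes series-parallel graphs of layers. For general graphs, within the window of Theorem 6, only the Lipschitz bound survives.

### B. Prior work

For chains, the NN learning curve was derived by Li and Sompolinsky [2] and in Ref. [1]. Hanin and Zlokapa [3] solved the interpolating posterior exactly at finite size, and Bassetti *et al.* [4] treated multiple outputs and convolutions. Theorem 2 adapts the scale-mixture method of Ref. [13] to graphs.

Deep RF chains have been analyzed with replicas [5], with free probability [6], and rigorously for nonlinear activations [7, 8]. Our function $S$ is, after rescaling its argument, the reciprocal of the free-probability $S$-transform of the feature kernel. The use of that transform and its logarithmic derivative to express learning curves is developed in Ref. [6]. The new step in Theorem 1 is its evaluation on an arbitrary graph. The second bound in (6) adapts the Nash-Williams resistance inequality [14], and parallels the finding that correlations in later layers harm ridgeless RF models [5].

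Outside chains, the closest work is that of Zhang and Sompolinsky [9]. They derived saddle-point equations for Bayesian networks with parallel one-hidden-layer branches, and found a bias–variance trade-off in width when the branches have different input kernels. Meng, Yao, and Cao [10] found multiple descent in concatenated RF models. The kernel limit on general acyclic graphs is studied in Ref. [15]. To our knowledge, neither the bound (11) nor the characterizations in Theorems 5 and 6 have appeared before.

Several tools come from other fields. The variational principle (A3) is Fisk's [11]. Milchtaich [16] showed that series-parallel networks are the ones immune to Braess's paradox in deterministic routing, and Theorem 5 follows the pattern of that result. The equality of generic rank and minimum cut is familiar from network coding [17]. Expected Gaussian determinants were related to mixed discriminants by Barvinok [18].

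### C. Outlook

Our proofs use isotropic data, a scalar output, a fixed graph, and zero temperature. They cover skips that concatenate, but not identity skips that are added to a layer's output. Theorems 5 and 6 require $\sigma^2>\tau$. For $\sigma^2<\tau$ the effective demand is negative, the convexity we use is lost, and we have not classified the width dependence. It would also be interesting to know whether a bound like (11) holds for nonlinear networks.

## Appendix A: Properties of the equilibrium

For $0\le a<\gamma_{\rm c}$, define

$$
\Phi_a(t)=\sum_e\gamma_eI(t_e)+a\log s(t),\qquad \Psi(a)=\inf_t\Phi_a(t).
$$

In the coordinates $\log t_e$, the gradient of $\Phi_a$ is $\gamma_e(t_e-1)+a\mu_e$. Its Hessian is

$$
H_{ee'}=\gamma_et_e\delta_{ee'}+a\operatorname{Cov}_{\pi\sim\mu}(1_{e\in\pi},1_{e'\in\pi}),
$$

which is positive definite.

Write $g_\pi=\prod_{e\in\pi}g_e$. For any distribution $\nu$ on paths, with edge marginals $\nu_e$, Jensen's inequality gives

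$$
\log s(t)\ge\sum_\pi\nu_\pi\log\frac{g_\pi}{\nu_\pi}+\sum_e\nu_e\log t_e,\tag{A1}
$$

with equality at $\nu=\mu(t)$. By the max-flow min-cut theorem, some $\nu$ has $a\nu_e<\gamma_e$ for all $e$. With this choice, (A1) shows that $\Phi_a$ is coercive in $\log t$.

Hence $\Phi_a$ has exactly one critical point $t(a)$, which is its minimizer and the unique positive solution of (3). It is analytic in $a$ and in the widths, by the implicit function theorem. Conversely, a positive solution of (3) with $a\ge0$ has $a\mu_e<\gamma_e$, and summing over a minimum cut shows that $a<\gamma_{\rm c}$.

Differentiating at the minimizer, and writing $\boldsymbol\mu$ for the vector of layer marginals, we obtain

$$
\Psi'(a)=\log S(a),\qquad R(a)=-\Psi''(a)=\boldsymbol\mu^\top\mathbf H^{-1}\boldsymbol\mu>0,\qquad \frac{\partial\Psi}{\partial\gamma_e}=I(t_e).\tag{A2}
$$

For $0\le f\le\gamma$, we have $\inf_t[\gamma I(t)+f\log t]=\int_0^f\log(1-x/\gamma)\,dx$. Combining this with (A1) gives

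$$
\Psi(a)=\max_{\nu:\;a\nu_e\le\gamma_e}\Big[a\sum_\pi\nu_\pi\log\frac{g_\pi}{\nu_\pi}+\sum_e\int_0^{a\nu_e}\log\Big(1-\frac x{\gamma_e}\Big)dx\Big].\tag{A3}
$$

Indeed, the bracket is at most $\Phi_a(t)$ for every $t$, and equality holds at $t=t(a)$, $\nu=\mu(t(a))$.

We now prove (6). The Cauchy–Schwarz inequality gives $R\ge(\boldsymbol\mu^\top\boldsymbol\zeta)^2/\boldsymbol\zeta^\top\mathbf H\boldsymbol\zeta$ for every nonzero $\boldsymbol\zeta$.

For the first bound we may assume $\gamma_{\rm c}<\infty$. Let $\boldsymbol\zeta$ be the indicator of a minimum cut, and let $N\in[1,\ell]$ count its edges on a path drawn from $\mu$. Then $\boldsymbol\mu^\top\boldsymbol\zeta=\mathbb EN\ge1$ and $a\mathbb EN\le\gamma_{\rm c}$. Since $\operatorname{Var}N\le(\ell-1)\mathbb E(N-1)$,

$$
\boldsymbol\zeta^\top\mathbf H\boldsymbol\zeta=\gamma_{\rm c}-a\,\mathbb EN+a\operatorname{Var}N\le\ell(\gamma_{\rm c}-a).
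$$

For the second bound, take $\boldsymbol\zeta=\sum_j\mathbf 1_{\mathcal C_j}/(\gamma(\mathcal C_j)-a)$. Its sum along a path is the same for all paths, so the covariance term vanishes. By (3), both $\boldsymbol\mu^\top\boldsymbol\zeta$ and $\boldsymbol\zeta^\top\mathbf H\boldsymbol\zeta$ then equal $\sum_j(\gamma(\mathcal C_j)-a)^{-1}$. ∎

## Appendix B: Posterior expectations for RF models

Throughout the appendices, $C$ denotes constants independent of $d$.

### 1. Reduction to the unobserved directions

This step applies to both models when they interpolate. Let $\mathbf P$ project onto the row space of $\mathbf X$, and let

$$
\boldsymbol\theta=\sqrt d\,\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf y=\mathbf P\mathbf w_*+\eta\sqrt d\,\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\boldsymbol\xi,\qquad r=\frac{\|\boldsymbol\theta\|^2}d .
$$

The projector $\mathbf P$ is uniformly distributed. The variable $\boldsymbol\xi^\top(\mathbf X\mathbf X^\top)^{-1}\boldsymbol\xi$ is distributed as a ratio of independent $\chi^2_p$ and $\chi^2_{d-p+1}$ variables, and the cross term in $r$ has mean zero and variance $O(1/d)$. Hence $r\to\alpha\tau$ in $L^2$, and $\mathbb E\|\boldsymbol\theta-\mathbf w_*\|^2/d\to\epsilon_0$.

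Interpolation means that $\mathbf w=\boldsymbol\theta+\mathbf w_\perp$ with $\mathbf P\mathbf w_\perp=\mathbf 0$. The law of the kernel $\mathbf K=\mathbf F_{\rm out}\mathbf F_{\rm out}^\top$ is invariant under orthogonal conjugation, by the recursion below. After averaging over any frozen weights, $\mathbf w_\perp$ is therefore symmetric about zero given the data. It follows that

$$
V=\lim_{d\to\infty}\frac{\mathbb E\langle\|\mathbf w_\perp\|^2\rangle}{d-p}.\tag{B1}
$$

### 2. Two exact moments of the determinant

Write $\mathbf K_u=\mathbf F_u\mathbf F_u^\top$, and likewise for edges. The kernel of a node is the sum of the kernels of its incoming edges. A skip leaving $u$ has kernel $g_e\mathbf K_u$. A layer leaving $u$ has

$$
\mathbf K_e=\frac{g_e}{n_e}\sum_{i=1}^{n_e}\mathbf z_i\mathbf z_i^\top,
$$

where the $\mathbf z_i$ are conditionally independent with law $\mathcal N(\mathbf 0,\mathbf K_u)$.

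Let $T_e\sim\chi^2_{n_e}/n_e$ be independent. For a fixed vector $\mathbf j$, the recursion shows that $\mathbf j^\top\mathbf K\mathbf j$ has the law of $\|\mathbf j\|^2s(T)$. Thus

$$
\mathbb E\,e^{-\mathbf j^\top\mathbf K\mathbf j/2}=\mathbb E\,e^{-\|\mathbf j\|^2s(T)/2}.\tag{B2}
$$

Let $\mathbf K_{[k]}$ be the leading $k\times k$ block of $\mathbf K$. Multiply (B2) by $\|\mathbf j\|^{2m}$ and integrate over $\mathbf j\in\mathbb R^k$. With an independent $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_k)$, this gives

$$
\mathbb E\Big[(\det\mathbf K_{[k]})^{-1/2}\,(\mathbf z^\top\mathbf K_{[k]}^{-1}\mathbf z)^m\Big]=\mathbb E\|\mathbf z\|^{2m}\;\mathbb E\,s(T)^{-k/2-m}\tag{B3}
$$

whenever the right side is finite.

The second identity is

$$
\mathbb E\det\mathbf K_{[k]}=\sum_{\pi_1,\dots,\pi_k}\ \prod_{i=1}^kg_{\pi_i}\prod_{\text{layers }e}\frac{(n_e)_{m_e}}{n_e^{m_e}}.\tag{B4}
$$

Here $m_e$ counts the paths $\pi_i$ that use $e$, and $(n)_m=n(n-1)\cdots(n-m+1)$.

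To prove (B4), restrict all kernels to their leading blocks. Let $\Delta$ be the mixed discriminant, the symmetric $k$-linear form with $\Delta(\mathbf A,\dots,\mathbf A)=\det\mathbf A$. It vanishes when two arguments are the same rank-one matrix, because the determinant is affine along rank-one directions.

Suppose that $m$ arguments of $\Delta$ equal $\mathbf K_e$ and that the others do not depend on $\mathbf U_e$. On expanding $\mathbf K_e$, only terms with distinct vectors $\mathbf z_i$ survive. Averaging over $\mathbf U_e$ therefore replaces these $m$ arguments by $\mathbf K_u$ and produces the factor $g_e^m(n_e)_m/n_e^m$.

Now start from $\Delta(\mathbf K,\dots,\mathbf K)$ and treat the nodes in reverse topological order. At each node, expand its kernel over the incoming edges and average over their weights. Each argument traces a path back to the input, where $\Delta(\mathbf I,\dots,\mathbf I)=1$. This proves (B4).

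### 3. Convergence of the log-determinant

Let $k/d\to a\in[0,\gamma_{\rm c})$, and put $t=t(a)$ and $\mu=\mu(t)$. The bounds $(nt_e)^{n-m}/(n-m)!\le e^{nt_e}$ and $n!\le3\sqrt n\,n^ne^{-n}$ imply

$$
\frac{(n)_m}{n^m}\le3\sqrt n\,e^{nI(t_e)}\,t_e^m\qquad\text{for all }m\ge0 .
$$

Substituting in (B4) gives, for $k\le d$,

$$
\mathbb E\det\mathbf K_{[k]}\le s(t)^k\prod_{\text{layers }e}3\sqrt{n_e}\,e^{n_eI(t_e)}=e^{d\Psi(a)+o(d)}.\tag{B5}
$$

In the other direction, (A1) gives $s(T)\ge s(t)\prod_e(T_e/t_e)^{\mu_e}$. By (3), $n_e-k\mu_e=n_et_e+o(d)$, so Stirling's formula yields

$$
\mathbb E\Big(\frac{T_e}{t_e}\Big)^{-k\mu_e/2}=\Big(\frac{n_et_e}2\Big)^{k\mu_e/2}\frac{\Gamma((n_e-k\mu_e)/2)}{\Gamma(n_e/2)}=e^{-n_eI(t_e)/2+o(d)} .
$$

Therefore

$$
\mathbb E\,s(T)^{-k/2}\le e^{-d\Psi(a)/2+o(d)}.\tag{B6}
$$

Let $Y=d^{-1}\log\det\mathbf K_{[k]}-\Psi(a)$. Equation (B5) bounds $\mathbb Ee^{dY}$. Equations (B3) with $m=0$ and (B6) bound $\mathbb Ee^{-dY/2}$. Together they give $\mathbb Ee^{d|Y|/2}\le e^{o(d)}$, and Jensen's inequality implies

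$$
\frac1d\log\det\mathbf K_{[k]}\to\Psi(a)\quad\text{in }L^1.\tag{B7}
$$

### 4. The spectrum

Now let $k/d\to\alpha<\gamma_{\rm c}$. For $\lambda>0$, expand in principal minors:

$$
\det(\mathbf I+\mathbf K_{[k]}/\lambda)=\sum_{A\subseteq\{1,\dots,k\}}\lambda^{-|A|}\det\mathbf K_A .
$$

Minors of equal size have the same law. We bound the sum from above using (B5) and Markov's inequality. To bound it from below, we keep the minors of a single size, apply the arithmetic–geometric mean inequality, and use (B7). With $h$ the binary entropy, the result is

$$
\frac1d\log\det(\mathbf I+\mathbf K_{[k]}/\lambda)\to\max_{0\le a\le\alpha}\big[\alpha h(a/\alpha)+\Psi(a)-a\log\lambda\big]
$$

in probability. The maximizer is unique and interior.

Both sides are convex in $\log\lambda$ and the limit is differentiable, so the derivatives converge as well. This determines the Stieltjes transform on the negative axis. The spectral measures are tight, since $\mathbb E\operatorname{tr}\mathbf K_{[k]}=k\sigma^2$. They therefore converge weakly in probability to a deterministic law $\rho$. The stationarity condition for the maximizer gives

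$$
\int\frac{\lambda}{x+\lambda}\,d\rho(x)=1-\frac a\alpha\qquad\text{when}\qquad\lambda=S(a)\frac{\alpha-a}a,\quad 0<a<\alpha.\tag{B8}
$$

We also need to control $\mathbf Q=\mathbf K_{[k]}^{-1}$. Take $m=\lfloor\delta d\rfloor$, where $\delta>0$ and $\alpha+2\delta<\gamma_{\rm c}$. Keeping only the top eigenvector of $\mathbf Q$ gives $\mathbb E_{\mathbf z}(\mathbf z^\top\mathbf Q\mathbf z)^m\ge m!\,\|\mathbf Q\|^m$. Also $\mathbb E\|\mathbf z\|^{2m}\le(k+2m)^m\le m!\,e^{k+2m}$. Hence (B3) and (B6) imply

$$
\mathbb E\big[(\det\mathbf K_{[k]})^{-1/2}\|\mathbf Q\|^m\big]\le C^d .
$$

By the Cauchy–Schwarz inequality and (B5), $\mathbb E\|\mathbf Q\|^{m/2}\le C^d$.

Thus $\|\mathbf Q\|$ has bounded moments of every fixed order, and it is at most a constant with probability tending to one. In particular, $\rho$ is supported away from zero, and

$$
k^{-1}\operatorname{tr}\mathbf Q^j\to M_j:=\int x^{-j}d\rho(x)\quad\text{in probability.}
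$$

Finally, let $a\uparrow\alpha$ in (B8), so that $\lambda\to0$. Then $1-a/\alpha=\lambda M_1-\lambda^2M_2+O(\lambda^3)$, and

$$
S(a)=\frac{\lambda a}{\alpha-a}=\frac1{M_1}\Big[1+\lambda\Big(\frac{M_2}{M_1}-M_1\Big)+O(\lambda^2)\Big].
$$

Comparing these expansions gives

$$
S(\alpha)=\frac1{M_1},\qquad \alpha R(\alpha)=\frac{M_2}{M_1^2}-1.\tag{B9}
$$

### 5. Proof of Theorem 1

Let $\alpha<\gamma_{\rm c}$. Given the features, the prior is $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf K)$. By orthogonal invariance, we may take $\mathbf P$ to project onto the first $p$ coordinates, and take the direction of $\boldsymbol\theta$ to be uniform in their span.

Put $k=p+1$. Conditionally on $\mathbf P\mathbf w=\boldsymbol\theta$, the coordinate $w_k$ has variance $1/Q_{kk}$ and mean $-\sum_{i\le p}Q_{ki}\theta_i/Q_{kk}$. Hence

$$
\mathbb E\langle w_k^2\rangle=\mathbb E\frac1{Q_{kk}}+\frac{d\,\mathbb Er}p\;\mathbb E\Big[\frac{(\mathbf Q^2)_{kk}}{Q_{kk}^2}-1\Big].
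$$

By invariance, $(\mathbf Q^j)_{kk}$ is distributed as a quadratic form in an independent uniform unit vector. Its conditional variance is $O(\|\mathbf Q\|^{2j}/k)$, so it converges to $M_j$ in probability.

Moreover, $1/Q_{kk}\le K_{kk}$ and $(\mathbf Q^2)_{kk}/Q_{kk}^2\le\|\mathbf Q\|K_{kk}$. Since $K_{kk}$ has the law of $s(T)$, both terms are uniformly integrable. By (B1),

$$
V_{\rm RF}=\frac1{M_1}+\tau\Big(\frac{M_2}{M_1^2}-1\Big),\tag{B10}
$$

and (B9) turns this into (5).

Now let $\gamma_{\rm c}<\alpha$, and let $n_{\rm c}$ be the minimum cut for the integer capacities $n_e$. By (B4) and the integral max-flow min-cut theorem, $\mathbb E\det\mathbf K_{[k]}>0$ exactly when $k\le n_{\rm c}$. The principal minors are nonnegative polynomials in the weights, so $\mathbf K$ has rank $n_{\rm c}$ almost surely.

The model thus performs least squares in a uniformly random subspace of dimension $n_{\rm c}$. The part of the teacher outside this subspace acts as independent label noise. The inverse-Wishart mean gives the expected error

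$$
1-\frac{n_{\rm c}}d+\Big(1-\frac{n_{\rm c}}d+\eta^2\Big)\frac{n_{\rm c}}{p-n_{\rm c}-1},
$$

which has the stated limit. ∎

## Appendix C: Posterior expectations for NN models

The left side of (B2) is the characteristic function of $\mathbf w$ under the NN prior. Hence $\mathbf w$ has the law of $\sqrt{s(T)}\,\mathbf z$, with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ independent of $T$. The likelihood depends only on $\mathbf w$, so we may compute the posterior in this representation.

Given $T$ and the data, $\mathbf w_\perp$ is centered and isotropic with variance $s(T)$. By (B1), $V_{\rm NN}=\lim\mathbb E\langle s(T)\rangle$. The posterior density of $\log T$ is proportional to $e^{-dJ_d/2}$, where

$$
J_d(t)=\sum_{\text{layers }e}\frac{n_e}dI(t_e)+\frac pd\log s(t)+\frac r{s(t)} .
$$

When $r\to\alpha\tau$, we have $J_d\to J$ locally uniformly, and $J_d\ge\sum_e(n_e/d)I(t_e)-C$. By Laplace's method, the posterior mass outside any neighborhood of the compact set of minimizers of $J$ tends to zero in probability.

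To pass to expectations, we need a moment bound. Integration by parts in $\log t_e$ gives, for $m=1,2$,

$$
\Big\langle s^m\Big[\frac{n_e}d(t_e-1)+\Big(\frac pd-\frac rs\Big)\mu_e\Big]\Big\rangle=\frac{2m}d\langle s^m\mu_e\rangle .
$$

Sum over the layers and write $W=\sum_e(n_e/d)t_e$. For a constant $C_0$, we obtain $\langle s^m(W-C_0)\rangle\le\ell r\langle s^{m-1}\rangle$.

Since $s$ is bounded on $\{W\le C_0+1\}$, we have $s^m\le s^m(W-C_0)+C$ everywhere. Thus $\langle s^m\rangle\le\ell r\langle s^{m-1}\rangle+C$, and so $\mathbb E\langle s^2\rangle\le C\,\mathbb E(1+r)^2$ is bounded. This proves the assertion about limit points.

Every minimizer of $J$ satisfies (3) with

$$
a=\alpha\Big(1-\frac\tau{s(t)}\Big).\tag{C1}
$$

There are three cases.

- If $s>\tau$, then $a>0$, every layer has $t_e<1$, and $s<\sigma^2$.
- If $s<\tau$, then $a<0$, every layer has $t_e>1$, and $s>\sigma^2$.
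- If $s=\tau$, then $t=\mathbf 1$ and $s=\sigma^2$.

In each case $s$ lies between $\sigma^2$ and $\tau$.

If $\sigma^2\ge\tau$, then $0\le a<\alpha$, and Appendix A shows that $a<\gamma_{\rm c}$ and $t=t(a)$. Equation (C1) becomes $S(a)=\alpha\tau/(\alpha-a)$. Its left side decreases and its right side increases, so the solution is unique. This proves (8).

Finally, $\min J$ is concave in $\tau$, and each minimizer supplies a supergradient $\alpha/s(t)$. A concave function is differentiable outside a countable set, and where it is differentiable all minimizers have the same value of $s$. This completes the proof of Theorem 2. ∎

## Appendix D: Difference in generalization between RF and NN models

### 1. Proof of Proposition 3

Let $\mu=\mu(\mathbf 1)$ and $L(\pi)=\sum_{e\in\pi}\mu_e/\gamma_e$. For bounded $a$ of either sign and large $\gamma$, the implicit function theorem gives a unique solution of (3) near $\mathbf 1$, analytic in $a/\gamma$. Expanding,

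$$
\log t_e=-\frac{a\mu_e}{\gamma_e}+\frac{a^2}{\gamma_e}\operatorname{Cov}(1_{e\in\pi},L)-\frac{a^2\mu_e^2}{2\gamma_e^2}+O(\gamma^{-3}).
$$

We insert this in the cumulant expansion

$$
\log\frac{s(t)}{\sigma^2}=\sum_e\mu_e\log t_e+\frac12\operatorname{Var}\Big(\sum_{e\in\pi}\log t_e\Big)+O(\gamma^{-3}).
$$

This gives $\log(S(a)/\sigma^2)=-R_0a-R_1a^2/2+O(\gamma^{-3})$. With $\omega=\alpha\tau/\sigma^2$, Eq. (5) becomes

$$
\frac{V_{\rm RF}}{\sigma^2}=1-R_0(\alpha-\omega)+\frac{R_0^2-R_1}2\alpha^2+R_1\alpha\omega+O(\gamma^{-3}).
$$

A minimizer of $J$ has $J(t)\le J(\mathbf 1)$, which forces $t\to\mathbf 1$ as $\gamma\to\infty$. It therefore lies on the branch just expanded. Equation (C1) gives $a=\alpha-\omega-\omega R_0(\alpha-\omega)+O(\gamma^{-2})$, and hence

$$
\frac{V_{\rm NN}}{\sigma^2}=1-R_0(\alpha-\omega)+R_0^2\,\omega(\alpha-\omega)+\frac{R_0^2-R_1}2(\alpha-\omega)^2+O(\gamma^{-3}).
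$$

The first-order terms give (9). The difference of the two expansions is $\omega^2(R_0^2+R_1)/2+O(\gamma^{-3})$, which gives (10). ∎

### 2. Proof of Theorem 4

(a) For a chain, $\mu_e=1$. The formulas $S(a)=\sigma^2\prod_e(1-a/\gamma_e)$ and $R(a)=\sum_e(\gamma_e-a)^{-1}$ therefore extend to negative $a$. By (C1), every minimizer of $J$ has $s=S(a)$ with $s(\alpha-a)=\alpha\tau$. Since $R$ is increasing,

$$
s-S(\alpha)<s\log\frac{S(a)}{S(\alpha)}\le s(\alpha-a)R(\alpha)=\alpha\tau R(\alpha).
$$

Thus $V_{\rm NN}<V_{\rm RF}$.

(b) If $\sigma^2\le\tau$, then $V_{\rm NN}\le\tau<V_{\rm RF}+\tau$. Otherwise, apply (B8) at $a=a_*$. By (8), the corresponding $\lambda$ equals $\alpha\tau/a_*>\tau$, and

$$
\int\frac\lambda{x+\lambda}\,d\rho=\frac\tau{V_{\rm NN}} .
$$

The Cauchy–Schwarz inequality gives

$$
M_1^2\le\int\frac{\lambda}{x+\lambda}\,d\rho\int\frac{x+\lambda}{\lambda x^2}\,d\rho=\frac{\tau}{V_{\rm NN}}\Big(\frac{M_1}\lambda+M_2\Big).
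$$

Using $\lambda>\tau$ and (B10), we conclude that

$$
V_{\rm NN}<\frac1{M_1}+\frac{\tau M_2}{M_1^2}=V_{\rm RF}+\tau .
$$

Inequality (11) follows because $(1-\alpha)\tau=1-\alpha+\eta^2\le\epsilon_0+\eta^2<\epsilon_{\rm RF}+\eta^2$.

(c) Take a layer of width $\gamma<\alpha$ and gain $\tau-\delta$, in parallel with a skip of gain $\delta\in(0,\tau)$. Then $\gamma_{\rm c}=\infty$ and $\sigma^2=\tau$, so $V_{\rm NN}=\tau$.

At demand $\alpha$, the layer is used with probability $\mu_1<\gamma/\alpha$. By (1) and (A2),

$$
S(\alpha)=\frac\delta{1-\mu_1},\qquad \alpha R(\alpha)=\frac{\alpha\mu_1^2}{\gamma t_1+\alpha\mu_1(1-\mu_1)}\le\frac{\mu_1}{1-\mu_1}.
$$

Hence $V_{\rm RF}\le(\alpha\delta+\tau\gamma)/(\alpha-\gamma)$, which tends to zero as $\delta,\gamma\to0$. For $\eta=0$ we have $\tau=1$, and $\epsilon_{\rm NN}/\epsilon_{\rm RF}=2/(1+V_{\rm RF})\to2$. ∎

## Appendix E: Detailed analysis of the width dependence

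Throughout this appendix $\sigma^2>\tau$. By (8), $q=\alpha-a_*$, and $\epsilon_{\rm NN}$ is an increasing function of $a_*$.

Equating the mixed derivatives of $\Psi$ in (A2) gives $\partial_{\gamma_e}\log S=-(1-t_e)\,\partial_a\log t_e$. Differentiating (8) then yields

$$
\frac{\partial a_*}{\partial\gamma_e}=\frac{-(1-t_e)\,\partial_a\log t_e}{R(a)+1/(\alpha-a)}\bigg|_{a=a_*}.\tag{E1}
$$

### 1. Proof of Theorem 5(a)

By (E1), it suffices to show that each $t_e(a)$ is nonincreasing. This is clear for a single edge, and we proceed by induction.

In a series composition, $s=s_1s_2$, and each part satisfies (3) with the same demand $a$.

In a parallel composition, $s=s_1+s_2$, and part $j$ satisfies (3) with demand $a_j=as_j/s$. Thus $a_j/S_j(a_j)=a/S(a)$. Since $S$ and $S_j$ are nonincreasing, each side is strictly increasing in its own argument. Hence $a_j$ increases with $a$, and the induction hypothesis applies to both parts. ∎

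### 2. The three-layer example

The *Wheatstone graph* has two interior nodes $u_1,u_2$ and the five edges

$$
{\rm in}\to u_1,\quad u_1\to u_2,\quad u_2\to{\rm out},\quad {\rm in}\to u_2,\quad u_1\to{\rm out}.
$$

We call $u_1\to u_2$ the bridge. In the example of Section IV D, the first three edges are layers of widths $\gamma,b,\gamma$, and the last two are skips. The two edges entering the output have gain $\sigma^2/3$, and the others have gain one. The minimum cut is $2\gamma$.

By symmetry and uniqueness, the outer layers have a common value $t$ at equilibrium. Let $m=t\,t_{\rm bridge}$. Then $s=(\sigma^2/3)\,t(2+m)$, and (3) reads

$$
t=1-\frac a\gamma\,\frac{1+m}{2+m},\qquad b=\frac{am}{(2+m)(1-m/t)} .
$$

At fixed $a>0$, $t$ decreases with $m$, so $m$ is strictly increasing in $b$. Eliminating $t$ gives

$$
S(a)=\frac{\sigma^2}3\Big[1+(1+m)\Big(1-\frac a\gamma\Big)\Big].
$$

This is strictly decreasing in $b$ for $a>\gamma$. Under the stated assumptions, $S(\gamma)=\sigma^2/3>\alpha\tau/(\alpha-\gamma)$, so $a_*>\gamma$ for every $b$. By (8), $a_*$ is strictly decreasing in $b$. ∎

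### 3. Widely separated gains

A *feasible flow* is a nonnegative weighting of the paths whose total value is at most $\alpha$ and whose edge loads satisfy $f_e\le\gamma_e$. Given real edge costs $c_e$, its cost is $\sum_ec_ef_e$.

**Lemma 7.** *Suppose that some path has negative total cost, and set $g_e=\exp(-\Lambda c_e)$. For large $\Lambda$ we have $\sigma^2>\tau$, and the cost of the equilibrium flow $a_*\mu(t(a_*))$ exceeds the minimum over feasible flows by at most $B/\Lambda$. The constant $B$ depends only on the graph, $\alpha$, and $\tau$.*

*Proof.* A path of negative cost makes $\sigma^2\to\infty$. By (8) and (A2), $a_*$ maximizes the concave function

$$
\Psi(a)-\int_0^a\log\frac{\alpha\tau}{\alpha-x}\,dx
$$

on $[0,\min\{\alpha,\gamma_{\rm c}\})$. Substituting (A3) shows that the equilibrium flow maximizes the resulting functional over flows with values in this interval. By continuity, it does so over all feasible flows.

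This functional is $-\Lambda$ times the cost, plus three other terms. The entropy term lies between zero and $\alpha$ times the logarithm of the number of paths. Each integral in (A3) lies in $[-f_e,0]\subseteq[-\alpha,0]$. The integral displayed above is bounded in terms of $\alpha$ and $\tau$. None of these bounds involves $\Lambda$ or the widths. ∎

### 4. Proof of Theorem 5(b)

We use the following theorem [19, 20]. An acyclic multigraph with one source and one sink is series-parallel if and only if it contains no directed subdivision of the Wheatstone graph.

Take such a subdivision. Connect the input of $\mathcal G$ to its source, and its sink to the output of $\mathcal G$. By acyclicity, these connections meet the subdivision only at their endpoints. The resulting subgraph has exactly three paths.

Mark one edge in each of the segments corresponding to ${\rm in}\to u_1$, $u_1\to u_2$, and $u_2\to{\rm out}$. Give the marked edges cost $-1$ and widths $\alpha/3$, $b$, and $\alpha/3$, respectively, where $0<b\le\alpha/3$. Give all other edges width $\alpha$, with cost $0$ inside the subgraph and cost $4$ outside it. Every path that leaves the subgraph then has cost at least $1$.

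Consider a feasible flow with weight $f$ on the path through the bridge, weights $y_1,y_2$ on the other two paths of the subgraph, and total weight $f'$ on all remaining paths. Its cost is at least

$$
-(y_1+f)-(y_2+f)-f+f'\ \ge\ -\frac{2\alpha}3-b .
$$

This value is attained, and it is attained only at $f=b$, $y_1=y_2=\alpha/3-b$, $f'=0$. By Lemma 7 and compactness, $a_*\to2\alpha/3-b$ as $\Lambda\to\infty$.

Thus $V_{\rm NN}\to2\tau$ at $b=\alpha/6$, while $V_{\rm NN}\to3\tau/2$ at $b=\alpha/3$. Any sufficiently large $\Lambda$ gives the required example. ∎

### 5. Proof of Theorem 6: the Lipschitz bound

Let $A_u$ be the sum of $\prod g_et_e$ over directed paths from the input to $u$. Let $B_u$ be the same sum over directed paths from $u$ to the output. Put $\kappa=a/S(a)$, so that $d\log\kappa/da=1/a+R>0$. For a layer $e$ from $u$ to $u'$, Eq. (3) is equivalent to

$$
\frac{1-t_e}{t_e}=\frac{\kappa A_u\,g_e\,B_{u'}}{\gamma_e}.
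$$

Along the curve of equilibria, define

$$
\phi_u=\frac{d\log(\kappa A_u)}{d\log\kappa},\qquad \psi_u=-\frac{d\log B_u}{d\log\kappa}.
$$

Then $\phi_{\rm in}=1$, $\psi_{\rm out}=0$, and

$$
\frac{d\log t_e}{d\log\kappa}=-(1-t_e)(\phi_u-\psi_{u'}).\tag{E2}
$$

This identity also holds for skips, where $t_e=1$.

Now differentiate the recursions $A_{u'}=\sum A_ug_et_e$ and $B_u=\sum g_et_eB_{u'}$, and use (E2). We find the following.

- For $u'\ne{\rm in}$, the number $\phi_{u'}$ is a weighted average of $t_e\phi_u+(1-t_e)\psi_{u'}$ over the edges entering $u'$.
- For $u\ne{\rm out}$, the number $\psi_u$ is a weighted average of $t_e\psi_{u'}+(1-t_e)\phi_u$ over the edges leaving $u$.

All the weights are positive, and $0<t_e\le1$. If the maximum of all the $\phi$'s and $\psi$'s is attained by a $\phi$, it propagates backward to $\phi_{\rm in}$. If it is attained by a $\psi$, it propagates forward to $\psi_{\rm out}$. The same holds for the minimum, so all these numbers lie in $[0,1]$.

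By (E2), $|\partial_a\log t_e|\le1/a+R$. Equation (E1) now gives

$$
|q'(\gamma_e)|\le\frac{R+1/(\alpha-q)}{R+1/q}\le\max\Big\{1,\frac q{\alpha-q}\Big\},
$$

which is (12). If a sequence of curves converges uniformly to $\hat q\le\alpha/2$, these bounds on their slopes tend to one. Hence $\hat q$ is $1$-Lipschitz. ∎

### 6. Proof of Theorem 6: realizing a prescribed curve

Let $\hat q$ be $1$-Lipschitz, and extend it continuously to $0$. We may replace it by $(1-\delta)\hat q+\delta\alpha/4$ with $\delta$ small. We can therefore assume that its Lipschitz constant is less than one and that its values lie in $(0,\alpha/2)$.

For $b\in[0,\alpha/2]$, set

$$
\hat a(b)=\alpha-\hat q(b),\qquad x(b)=\frac{\hat a(b)+b}2,\qquad y(b)=\frac{\hat a(b)-b}2 .
$$

Both $x$ and $y$ are $1$-Lipschitz with values in $(0,\alpha)$. The function $x$ is strictly increasing, and $y$ is strictly decreasing. We can thus define

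$$
c_1(x(b))=b,\qquad c_2(y(b))=-b,
$$

and extend both functions continuously to $[0,\alpha]$ with slope one. All difference quotients of $c_1$ and $c_2$ are at least one.

Starting from the Wheatstone graph, build an architecture as follows, with $N\ge4$.

- The bridge is a layer of variable width $b$ and cost $-2\alpha$.
- Each of ${\rm in}\to u_1$ and $u_2\to{\rm out}$ is replaced by $N$ parallel layers of width $\alpha/N$, with costs $c_1(j\alpha/N)$ for $j=1,\dots,N$.
- Each of ${\rm in}\to u_2$ and $u_1\to{\rm out}$ is replaced in the same way, using $c_2$.

Since $\alpha/N<x(0)$, we have $c_1(\alpha/N)<0$. Some path therefore has negative cost, and Lemma 7 applies.

Consider a feasible flow with load $f\le b$ on the bridge and total loads $y_1,y_2$ on the two $c_2$ bundles. Its value is $y_1+y_2+f$, and the $c_1$ bundles carry $y_1+f$ and $y_2+f$. Define

$$
\mathcal E(y_1,y_2,f)=\sum_{j=1}^2\Big[\int_0^{y_j+f}c_1+\int_0^{y_j}c_2\Big]-2\alpha f .
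$$

The least cost compatible with these loads is obtained by filling the cheapest edges of each bundle first. By uniform continuity of $c_1$ and $c_2$, it differs from $\mathcal E$ by at most some $\delta_N\to0$, uniformly in the loads.

The loads $(y(b),y(b),b)$ are feasible and have value $\hat a(b)$. At this point $\partial_{y_j}\mathcal E=b-b=0$, and $\partial_f\mathcal E=2b-2\alpha\le-\alpha$. Convexity and the lower bound on the slope of $c_2$ give, for all feasible loads,

$$
\mathcal E(y_1,y_2,f)-\mathcal E(y(b),y(b),b)\ \ge\ \alpha(b-f)+\frac12\sum_{j=1}^2\big(y_j-y(b)\big)^2 .
$$

For the equilibrium flow, Lemma 7 bounds the left side by $2\delta_N+B/\Lambda$, where $B$ does not depend on $b$. We first take $N$ large and then take $\Lambda$ large. The equilibrium value $a_*=y_1+y_2+f$ is then as close as we wish to $\hat a(b)$, uniformly for $b\in(0,\alpha/2]$. Hence $q=\alpha-a_*$ approximates $\hat q$ uniformly. ∎
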